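# SeqCor: Sharp Noise Thresholds for Label Dependence in Multi-Label Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label dependence is widely believed to help multi-label classifiers resist noisy labels. We quantify this help when each instance has at most $m$ true labels and an unknown transition matrix swaps some of them for wrong ones, preserving their number. Per-label posteriors determine the clean set for every transition matrix if and only if the noise rate is below $1/(1+\sqrt{m-1})$. Pairwise dependence permits polynomial-time correction at every rate below $1/3$. Dependence among four labels permits it at every rate below $1/2$, which is optimal. With one annotation per instance, we obtain learning guarantees for arbitrary hypothesis classes, and a matching lower bound on their leading term. No anchor points or clean examples are used. Finally, if the transition matrix may vary with the instance, then above the per-label threshold even two classifiers can require exponentially many examples to tell apart.

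## 1 Introduction

An annotator may count the objects in an image correctly and still misname some of them. The resulting label set has the right size and the wrong content. Such errors are coupled, because a wrong label enters only when a true label leaves.

CCMLN (Anonymous; see also Xia et al., 2023) introduced a correction rule for this setting that combines per-label posteriors with pairwise label dependence. It performs well empirically. Its theoretical advantage, however, is conditional on an inequality between unknown Tsybakov constants, and it compares two upper bounds on the error. Three questions therefore remain. First, is label dependence ever *necessary*? Second, can it be exploited without knowing the noise? Third, how much noise does it allow us to tolerate, and at what cost in data?

We answer these questions in a model where labels flip independently, conditioned on the result being a valid size-preserving swap. The first answer comes from *attracting labels*. A wrong label that receives errors from many true labels can appear more often than some true label. Per-label posteriors then fail at a noise rate of about $1/\sqrt m$.

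The second answer is a sequential correction algorithm, SeqCor. A true label disappears only by being exchanged for a wrong one, so the probabilities of its presence and absence satisfy linear balance equations. We construct an explicit quadratic function showing that a wrong label violates these equations, provided that labels are examined from the rarest to the most frequent.

The third answer is summarized below, where $\varrho_*=1/(1+\sqrt{m-1})$.

| Noise | Information used | Tolerable noise rate $\varrho$ |
|---|---|---|
| Class-dependent | Per-label posteriors, even exact ones | Exactly $\varrho<\varrho_*$ |
| Class-dependent | Pairwise posteriors | Every $\varrho<1/3$ |
| Class-dependent | Posteriors of four labels | Exactly $\varrho<1/2$ |
| Class-dependent | Polynomially many examples | Every fixed $\varrho<1/2$ |
| Instance-dependent | Polynomially many examples | Threshold $(1+o(1))\varrho_*$ |

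To our knowledge, these are the first sharp noise thresholds for size-preserving multi-label noise.

## 2 Preliminaries

**Problem statement.** The label space is $[q]$. An instance $x\sim\mathcal D$ has a clean label set $y=h^*(x)$ with $|y|\le m$, where $3\le m\le q$. The unknown row-stochastic matrix $T$ satisfies $T_{kk}\ge1-\varrho$ for all $k$. Each $k\in y$ independently draws a label from row $k$ of $T$. The whole draw is repeated until all changed labels are distinct and lie outside $y$. The result is the noisy set $\bar y$.

CCMLN prescribes flips from present to absent labels and $|\bar y|=|y|$, but no joint law. Conditioning is our way of completing that description. The learner knows $m$ and $\varrho$, and its error is $\mathrm{err}(h)=\mathbb P[h(x)\ne h^*(x)]$. Unless stated otherwise, $\varrho<1/2$. Put

$$\lambda=\frac{\varrho}{1-\varrho},\qquad \gamma=1-\lambda,\qquad \lambda_*=\frac1{\sqrt{m-1}},\qquad \theta=\max\{\lambda,(m-1)\lambda^2\}.$$

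The conditions $\varrho<\varrho_*$, $\lambda<\lambda_*$ and $\theta<1$ are equivalent. The letters $c,C$ denote positive universal constants.

**Preparation technology.** Let $w_{kb}=T_{kb}/T_{kk}$ for $k\ne b$. The matrix $W=(w_{kb})$ ranges over $\mathcal W_\lambda$, the nonnegative matrices with zero diagonal and row sums at most $\lambda$.

Let $G$ be the bipartite graph with *rows* $y$, *columns* $[q]\setminus y$ and edge weights $w_{kb}$. The swaps form a random matching $M$ of $G$, with probability $Z(G)^{-1}\prod_{kb\in M}w_{kb}$. This is a monomer–dimer model (Heilmann & Lieb, 1972). The set $\bar y$ consists of the unmatched rows and the matched columns. We denote its law by $K_{W,y}$. Neither the matching nor the bipartition is observed.

The probability that a vertex $l$ is unmatched is $p_l(G)=Z(G-l)/Z(G)$. For a row $k$ and a column $b$, expanding $Z$ at a vertex gives

$$\frac1{p_k(G)}=1+\sum_bw_{kb}\,p_b(G-k),\qquad \frac1{p_b(G)}=1+\sum_kw_{kb}\,p_k(G-b).\tag{1}$$

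Deleting an edge from a matching gives

$$\mathbb P[kb\in M]=w_{kb}\,\mathbb P[k\in\bar y,\ b\notin\bar y].\tag{2}$$

Write $\xi_i=\mathbf 1[i\notin\bar y]$, $a_i=\mathbb E\xi_i$ and $a_{ij}=\mathbb E\xi_i\xi_j$. By (1),

$$a_k\le\varrho\quad(k\in y),\qquad a_b\ge\frac1{2m}\quad(b\notin y).\tag{3}$$

The squared Hellinger distance is $d_H^2(\mu,\mu')=\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2$. Related literature is reviewed in Appendix C.

## 3 Proposed Method

### 3.1 Sequential Judgment in Multi-Label Classification

Fix an instance. By *$\zeta$-accurate posteriors of order $s$* we mean estimates, within $\zeta$, of the probabilities of all events determined by at most $s$ of the $\xi_i$. Hats denote plug-in estimates.

**Pair test.** Let $U$ be the set of labels already judged wrong, and define

$$D_{io}=\frac1{1-a_i}\Big(1-\frac{a_{io}}{a_ia_o}\Big).$$

The test accepts $i$ if $\hat a_i<1/(4m)$ and rejects it if $\hat a_i>1/2$. Otherwise, it accepts $i$ exactly when $\sum_{o\in U}\hat D_{io}>1/2$.

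**Balance test.** A vector $\alpha\ge0$ is *admissible for $i$* if $\alpha_i=0$ and $\sum_b\alpha_b\le\lambda$. For a function $f$ of label sets, define the residual

$$R_{i,\alpha}f(\bar y)=\xi_if(\bar y\cup\{i\})-\sum_b\alpha_b(1-\xi_i)\,\xi_b\,f(\bar y\cup\{b\}).$$

Let $\mathcal F$ consist of the functions $1$, $\mathbf 1[k\notin z]$ and $\mathbf 1[k\in z,\ b\notin z]$ of a set $z$, for $k,b\in[q]$. For $f\in\mathcal F$, the mean of $R_{i,\alpha}f$ involves only posteriors of order four.

The test accepts $i$ if some admissible $\alpha$, supported on $U$ and the labels not yet examined, satisfies $|\hat{\mathbb E}R_{i,\alpha}f|\le2\zeta$ for all $f\in\mathcal F$. This is a linear program of size polynomial in $q$.

**Algorithm 1** (SeqCor).

1. Sort the labels by decreasing $\hat a_i$ and set $U=\emptyset$.
2. Examine the labels in this order, adding $i$ to $U$ if the chosen test rejects it.
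3. Return $[q]\setminus U$.

### 3.2 Theoretical Insights

We begin with the limit of methods that ignore dependence.

**Theorem 1 (Per-label posteriors).** *If $\varrho<\varrho_*$, then $a_b-a_k\ge(1-\theta)/(4m)$ for all $k\in y$ and $b\notin y$. Hence $y$ consists of the $|\bar y|$ most probable labels. If $\varrho\ge\varrho_*$ and $q\ge m+2$, there are two models with different clean sets and identical per-label posteriors.*

**Theorem 2 (Correction by label dependence).** *For every $W\in\mathcal W_\lambda$ and every $y$, Algorithm 1 returns $y$ in each of the following cases.*

1. *$\varrho<1/3$, and the pair test is given posteriors of order two with accuracy $\zeta\le c(1-2\lambda)/(qm^3)$.*
2. *$\varrho<1/2$, and the balance test is given posteriors of order four with accuracy $\zeta\le\gamma/(30m^2)$.*

*At $\varrho=1/2$, even the full law of $\bar y$ need not determine $y$.*

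**Remark 1.** By Hoeffding's inequality, $O(m^4\gamma^{-2}\log(q/\delta))$ independent annotations of an instance suffice for case 2, with probability $1-\delta$. In contrast, the chance that an annotation is entirely correct can be as small as $(1-\varrho)^m$.

Repeated annotations are usually unavailable. The following separation lets us dispense with them.

**Theorem 3 (Separation).** *For all $W,W'\in\mathcal W_\lambda$ and all distinct $y,y'$ of size at most $m$,*

$$d_H^2(K_{W,y},K_{W',y'})\ge\frac{\gamma^2}{1400\,m^2}.$$

Suppose now that $h^*$ belongs to a known class $\mathcal H$, and that we observe $n$ independent examples $(x_t,\bar y_t)$. Let $\Pi(n)$ be the maximum number of restrictions of $\mathcal H$ to $n$ instances. We make the usual measurability assumptions.

**Theorem 4 (Learning from single annotations).**

1. *There is a learner that, for every $\mathcal D$, $h^*$ and $W\in\mathcal W_\lambda$, achieves with probability at least $1-\delta$*
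$$\mathrm{err}(\hat h)\le\frac{Cm^2}{\gamma^2n}\Big(\log\Pi(2n)+q^2\log\frac{qn}{\gamma}+\log\frac1\delta\Big).$$
2. *Let $\lambda\ge4\lambda_*$ and $q\ge2m$. For every $d$ there are a class of size $2^d$ and a known $W\in\mathcal W_\lambda$ such that every learner, for some $\mathcal D$ and $h^*$, has*
$$\mathbb E\,\mathrm{err}(\hat h)\ge c\min\Big\{1,\frac{\lambda^2m^2d}{\gamma^2n}\Big\}.$$
3. *For finite $\mathcal H$, error $\varepsilon$ is achievable with probability $1-\delta$ from $n=\mathrm{poly}(q,1/\gamma,1/\varepsilon,\log(|\mathcal H|/\delta))$ examples, using $\mathrm{poly}(n,|\mathcal H|)$ arithmetic operations and classifier evaluations.*

Thus the factor $m^2/\gamma^2$ is optimal when $\varrho$ is bounded away from zero. The next theorem shows that sharing $W$ across instances is essential.

**Theorem 5 (Instance-dependent noise).** *Let $\mathcal H$ be finite, and let $W(x)\in\mathcal W_\lambda$ depend arbitrarily on $x$.*

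1. *If $\lambda<\lambda_*$, then $O\big(m^4(1-\theta)^{-2}\varepsilon^{-1}\log(|\mathcal H|/\delta)\big)$ examples suffice for error $\varepsilon$ with probability $1-\delta$.*
2. *For every $\lambda<1$, $O\big(e^{\lambda m}\gamma^{-2}\varepsilon^{-1}\log(|\mathcal H|/\delta)\big)$ examples suffice.*
3. *If $\lambda>\lambda_*$ and $q\ge2m$, there is a class of two constant classifiers for which guaranteeing error below $1/2$ with probability $3/4$ requires*
$$n\ge\frac1{12}\exp\Big(\frac{(m-1)(\lambda-\lambda_*)^2}{8\lambda}\Big).$$

**Remark 2.** As $\lambda$ moves from $0.99\lambda_*$ to $1.01\lambda_*$, the instance-dependent sample complexity jumps from polynomial to $e^{\Theta(\sqrt m)}$. At any fixed rate in $(0,1/2)$ it is $e^{\Theta(m)}$, while the class-dependent sample complexity stays polynomial.

All proofs are in Appendix B.

## 4 Comparison with the State of the Art

**Compared with CCMLN.** That algorithm outputs either $\bar y$ or the top-ranked labels. In the example proving Theorem 1, replace the weights $\lambda_*$ by any $\lambda>\lambda_*$. A wrong label then outranks a true one. Given the exact noisy posteriors, the CCMLN rule repairs no corrupted set, whatever its threshold. For $\varrho<1/3$, the pair test repairs every set from the same unary and pairwise posteriors.

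Theorem 5 also limits the extension to instance-dependent noise that the authors of CCMLN propose as future work.

**Compared with transition-matrix methods.** Xie & Huang (2022) build unbiased losses from per-label flip rates. Li et al. (2022; 2023) estimate such rates from label correlations, with the help of a selected sample that reveals clean correlations. Those models flip each label according to its own clean value. In ours the flips are coupled, and no side information is assumed.

**Synthetic benchmarks.** For symmetric and pair-flip noise, the columns of $W$ also sum to $\lambda$. Then (1) gives $a_b>1/2>a_k$ for $b\notin y$ and $k\in y$, so exact per-label posteriors already suffice. A benchmark in which dependence is necessary must include attracting labels.

## 5 Conclusion

In the swap model, label dependence raises the tolerable noise rate from order $m^{-1/2}$ to the optimal $1/2$. The gain costs polynomially many examples under class-dependent noise and exponentially many under instance-dependent noise.

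Our analysis assumes that the instance determines its clean set, so the dependence it exploits is created by the swaps. It does not cover other collision rules, such as letting a label flip into a position vacated by another. We also leave open whether pairs suffice for $1/3\le\varrho<1/2$.

## References

Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. In *STOC*, 2021.

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript.

M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In *STOC*, 2007.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 1975.

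K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 2012.

O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 1972.

S. Li, X. Xia, H. Zhang, Y. Zhan, S. Ge, and T. Liu. Estimating noise transition matrix with label correlations for noisy multi-label learning. In *NeurIPS*, 2022.

S. Li, X. Xia, H. Zhang, S. Ge, and T. Liu. Multi-label noise transition matrix estimation with label correlations: Theory and algorithm. arXiv:2309.12706, 2023.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

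X. Xia, J. Deng, W. Bao, Y. Du, B. Han, S. Shan, and T. Liu. Holistic label correction for noisy multi-label classification. In *ICCV*, 2023.

M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2022.

S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. In *ICML*, 2020.

# Appendix

## A Supplementary Theoretical Results

Expectations are under $K_{W,y}$ unless indicated. For $k\in y$, let $\alpha^k(W,y)$ be row $k$ of $W$ with its entries in $y$ set to zero.

**Lemma 1 (True labels are balanced).** *If $k\in y$ and $\alpha=\alpha^k(W,y)$, then $\mathbb ER_{k,\alpha}f=0$ for every $f$.*

The central object is the quadratic function

$$f_{W,y}(z)=1-\sum_{k\in y}\Delta_k(z),\qquad \Delta_k(z)=\mathbf 1[k\notin z]-\sum_{b\notin y}w_{kb}\mathbf 1[k\in z,\ b\notin z].$$

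**Lemma 2 (A witness against wrong labels).** *Let $i\notin y$, let $\alpha$ be admissible for $i$, and put*

$$\Psi=R_{i,\alpha}f_{W,y},\qquad Q^{W,y}_{i,\alpha}=\xi_i-\sum_{j\in y}\alpha_j\big(w_{ji}\xi_i+(\lambda-w_{ji})\xi_j\big).$$

*Then $|\Psi|\le2m$, and*

$$\mathbb E\Psi\ge\mathbb EQ^{W,y}_{i,\alpha},\qquad \mathbb E\Psi^2\le14m\Big(a_i+\mathbb E\sum_b\alpha_b(1-\xi_i)\xi_b\Big).$$

**Lemma 3 (Pairwise dependence).** *For $o\notin y$ and $i\neq o$ with $0<a_i<1$, we have $D_{io}\ge0$. If $i\notin y$, then $\sum_{o\notin y,\,o\ne i}D_{io}\le\lambda$. If $i\in y$, then $D_{io}\ge\mathbb P[io\in M]/a_i$.*

Both sample lower bounds use one family of graphs. Let $r=m-1$. Take disjoint label sets $A,B$ of size $r$, two further labels $i,j$, and the clean set $y=A\cup\{i\}$. The nonzero weights are as follows.

| From | To $j$ | To each label of $B$ |
|---|---|---|
| Each label of $A$ | $u$ | $v/r$ |
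| $i$ | $\eta$ | $\omega/r$ |

Let $\sigma$ exchange $i$ and $j$. It produces a *mirror model* with clean set $A\cup\{j\}$. For $A'\subseteq A$ and $B'\subseteq B$ of common size $s$, call $z=(A\setminus A')\cup B'\cup\{i\}$ a *pattern of size $s$*. Every possible noisy set is a pattern, the mirror image of a pattern, or fixed by $\sigma$.

**Lemma 4.** *For a pattern $z$ of size $s$, the total weights of the matchings producing $z$ and $\sigma z$ are, respectively,*

$$s!\,r^{-s}v^s\qquad\text{and}\qquad s!\,r^{-s}(\eta v^s+u\omega sv^{s-1}).$$

*The sum $Z_0(v)$ of the first weight over all patterns satisfies $e^{rv/(1+2v)}\le Z_0(v)\le e^{rv}$.*

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

For $k\in y$ and $b\notin y$,

$$a_b-a_k=\mathbb P[k,b\text{ both unmatched}]-\mathbb P[k,b\text{ both matched}].$$

The first event has weight $Z(G-k-b)$ and probability $p_b(G)p_k(G-b)\ge1/(4m)$. In the second event, $k$ and $b$ are matched to each other or to two other vertices. Its weight is therefore at most

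$$\big(w_{kb}+(\lambda-w_{kb})(m-1)\lambda\big)Z(G-k-b)\le\theta Z(G-k-b).$$

This proves the first claim.

For the second, take $y=A\cup\{i\}$ with $|A|=m-1$, and two labels $j,o\notin y$. Give weight $\lambda_*$ to the edge $io$ and to each edge from $A$ to $j$, and weight zero to all others. Then

$$a_i=\frac{\lambda_*}{1+\lambda_*}=\frac1{1+(m-1)\lambda_*}=a_j.$$

Exchanging $i$ and $j$ changes the clean set and preserves every per-label posterior. ∎

### B.2 Proof of Theorem 2

Suppose inductively that all decisions before $i$ are correct. Then $U$ contains only wrong labels, and every wrong label other than $i$ is in $U$ or unexamined. Every unexamined label $l$ satisfies $a_l\le a_i+2\zeta$.

*Case 1.* We may assume $\zeta\le1/(8m)$. The two decisions based on $\hat a_i$ alone are correct by (3).

In the remaining situation, $a_i,\hat a_i,a_o,\hat a_o\ge1/(8m)$ for $o\in U$, and $1-a_i,\,1-\hat a_i\ge3/8$. The mean value theorem gives $|\hat D_{io}-D_{io}|\le Cm^3\zeta$.

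If $i\notin y$, Lemma 3 gives $\sum_{o\in U}D_{io}\le\lambda$. If $i\in y$, Lemma 3 and (2) give

$$\sum_{o\in U}D_{io}\ge1-\frac1{a_i}\sum_{b\notin y\cup U}w_{ib}a_b\ge1-\lambda-8m\zeta.$$

Since $\lambda<1/2$, comparison with $1/2$ is correct when $c$ is small enough.

*Case 2.* For every admissible $\alpha$ and $f\in\mathcal F$, the estimate of $\mathbb ER_{i,\alpha}f$ errs by at most $2\zeta$. If $i\in y$, the vector $\alpha^i(W,y)$ has the required support and is feasible by Lemma 1.

Suppose that $i\notin y$ and some $\alpha$ is feasible. Then $|\mathbb ER_{i,\alpha}f|\le4\zeta$ for all $f\in\mathcal F$. The function $f_{W,y}$ is a linear combination of members of $\mathcal F$ whose absolute coefficients sum to at most $3m$. Hence $\mathbb ER_{i,\alpha}f_{W,y}\le12m\zeta$.

Every true label in the support of $\alpha$ is unexamined. Lemma 2 and (3) therefore give

$$\mathbb ER_{i,\alpha}f_{W,y}\ge a_i-\lambda^2(a_i+2\zeta)\ge\frac\gamma{2m}-2\zeta>12m\zeta,$$

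a contradiction.

Finally, at $\varrho=1/2$ let $w_{ij}=w_{ji}=1$ be the only nonzero weights. The clean sets $\{i\}$ and $\{j\}$ produce the same law. ∎

### B.3 Proof of Theorem 3

Write $\mu=K_{W,y}$, $\mu'=K_{W',y'}$ and $d_H=d_H(\mu,\mu')$. Primes refer to $\mu'$. If $|y|\ne|y'|$, the supports are disjoint. Otherwise, $I=y'\setminus y$ and $J=y\setminus y'$ are both nonempty. For any $g$ with values in $[0,1]$, the triangle inequality in $\ell_2$ gives

$$\big|\sqrt{\mathbb Eg}-\sqrt{\mathbb E'g}\big|\le d_H.\tag{4}$$

*Case 1: $\max_Ja_j\le(1+\gamma)\max_Ia_i$.* Choose $i\in I$ maximizing $a_i$. Put $\alpha=\alpha^i(W',y')$ and $\Psi=R_{i,\alpha}f_{W,y}$. Lemma 1 gives $\mathbb E'\Psi=0$. The support of $\alpha$ meets $y$ only in $J$, so Lemma 2 gives

$$\mathbb E\Psi\ge\big(1-\lambda^2(1+\gamma)\big)a_i\ge\gamma a_i.$$

By (3), we may assume $d_H^2\le a_i$. Let $g=\sum_b\alpha_b(1-\xi_i)\xi_b$. Lemma 1 with $f=1$ gives $\mathbb E'g=a_i'$. Applying (4) twice yields $\sqrt{\mathbb Eg}\le\sqrt{a_i}+2d_H\le3\sqrt{a_i}$. Hence $\mathbb E\Psi^2\le140ma_i$ by Lemma 2.

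Now use the identity $\mu-\mu'=2\sqrt\mu(\sqrt\mu-\sqrt{\mu'})-(\sqrt\mu-\sqrt{\mu'})^2$ and Cauchy–Schwarz:

$$\gamma a_i\le\mathbb E\Psi-\mathbb E'\Psi\le2\sqrt{140ma_i}\,d_H+2m\,d_H^2.$$

With $t=d_H\sqrt{m/a_i}$, this implies $\gamma\le24t+2t^2$, so $t\ge\gamma/26$. Since $a_i\ge1/(2m)$, we obtain $d_H^2\ge\gamma^2/(1352m^2)$.

*Case 2: $\max_Ia_i'\le(1+\gamma)\max_Ja_j'$.* Exchange the two models in Case 1.

*Case 3: neither inequality holds.* By symmetry, assume $\max_Ja_j\ge\max_Ia_i'$. For the maximizing $j\in J$, we have $a_j>(1+\gamma)a_j'$, and $a_j'\ge1/(2m)$ by (3). Then (4) gives

$$d_H^2\ge\frac{(\sqrt{1+\gamma}-1)^2}{2m}\ge\frac{\gamma^2}{18m}.\qquad∎$$

### B.4 Proof of Theorem 4

**Part 1.** Let $\tau=\gamma/(2nmq)$. Maximize the likelihood $\prod_tK_{V,h(x_t)}(\bar y_t)$ over $h\in\mathcal H$ and over the matrices $V\in\mathcal W_{\lambda+\gamma/2}$ with entries in $\tau\mathbb Z$. Conditional on the instances, there are at most $N=\Pi(n)(1+1/\tau)^{q^2}$ candidates.

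Rounding $W$ upward gives an allowed matrix. Rounding decreases no matching weight, and it multiplies each partition function by at most $(1+q\tau)^m\le e^{1/n}$. So the maximum likelihood is at least $e^{-1}$ times the true likelihood.

Apply Markov's inequality to the square root of the likelihood ratio. A fixed candidate reaches this level with probability at most

$$\exp\Big(\frac12-\frac12\sum_td_H^2\big(K_{V,h(x_t)},K_{W,h^*(x_t)}\big)\Big).$$

With probability $1-\delta/2$, the sum for the maximizer is therefore at most $1+2\log(2N/\delta)$. By Theorem 3, applied with $\gamma/2$, its fraction $\hat e$ of clean training errors is at most

$$\frac{5600m^2}{\gamma^2n}\big(1+2\log(2N/\delta)\big).$$

The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability $1-\delta/2$, all $h\in\mathcal H$ satisfy

$$\mathrm{err}(h)\le2\hat e(h)+\frac4n\big(\log\Pi(2n)+\log(8/\delta)\big).$$

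Combining the two bounds proves part 1.

**Part 2.** Use Lemma 4 with $u=v=\lambda/3$ and $\eta=\lambda^2$. Draw a pattern with probability $s!(v/r)^s/Z_0(v)$, and let $\bar s$ be its mean size. The size distribution satisfies

$$(s+1)\mathbb P(s+1)=\varphi(s)\mathbb P(s),\qquad\varphi(s)=v(r-s)^2/r.$$

Thus $\bar s=\mathbb E\varphi(s)\le r/3$, and Jensen's inequality gives $\bar s\ge4\lambda r/27$. Since $\varphi$ decreases on $[0,r]$, we have $\mathbb E[s(s-1)]=\mathbb E[s\varphi(s)]\le\bar s^2$. Hence $\mathrm{Var}(s)\le\bar s$.

Set $\omega=(1-\eta)/\bar s$. Since $1-\eta\le2\gamma$ and $\lambda^2r\ge16$, we have $\omega\le\lambda\gamma$. Consequently $\eta+\omega\le\lambda$ and $2u+v=\lambda$. A single matrix $W\in\mathcal W_\lambda$ therefore realizes both the model and its mirror.

Counting only the matchings in which $i$ is unmatched and $j$ is matched gives $Z(G)\ge Z_0(v)\,u(r-\bar s)\ge2\lambda rZ_0(v)/9$. By Lemma 4 and $(1-\sqrt t)^2\le(1-t)^2$, the two laws satisfy

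$$d_H^2\le\frac{2Z_0(v)}{Z(G)}\,\mathbb E(1-\eta-\omega s)^2\le\frac{2Z_0(v)}{Z(G)}\cdot\frac{(1-\eta)^2}{\bar s}\le\frac{243\gamma^2}{\lambda^2r^2}=:\rho.$$

Take $d$ instances of mass $\pi=\min\{1/d,1/(4n\rho)\}$ each. Let $\mathcal H$ contain all assignments of the two clean sets to them. Put the remaining mass on an instance where all classifiers agree.

If two classifiers differ at one instance, their sample laws have squared Hellinger distance at most $n\pi\rho\le1/4$, and hence total variation distance at most $1/2$. For a uniformly random $h^*$, each of the $d$ instances is then misclassified with probability at least $1/4$. The expected error is at least $d\pi/4$.

**Part 3.** We construct a linear constraint that refutes at least one of any two conflicting explanations of the data.

Fix distinct $y,y'$ of equal size and $W,W'\in\mathcal W_\lambda$. Let $I=y'\setminus y$, $J=y\setminus y'$ and $S=I\cup J$. Put $\alpha^i=\alpha^i(W',y')$ for $i\in I$, and $\alpha^j=\alpha^j(W,y)$ for $j\in J$.

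The vector with entries $Q^{W,y}_{i,\alpha^i}$ for $i\in I$ and $Q^{W',y'}_{j,\alpha^j}$ for $j\in J$ equals $(\mathrm{Id}-\Gamma)\xi_S$. Here $\Gamma$ is a nonnegative matrix with row sums at most $\lambda^2$. Thus $\nu^\top=\mathbf 1^\top(\mathrm{Id}-\Gamma)^{-1}/|S|$ is nonnegative. For $V\in\mathcal W_\lambda$, define

$$\Phi(V,\bar y)=\sum_{i\in I}\nu_i\big(Q^{V,y}_{i,\alpha^i}-R_{i,\alpha^i}f_{V,y}\big)+\sum_{j\in J}\nu_jR_{j,\alpha^j(V,y)}f_{W',y'}+\frac1{|S|}\sum_{i\in I}\Big(\frac1{2m}-\xi_i\Big).$$

Define $\Phi'$ by exchanging $(W,y)$ and $(W',y')$. These functions have three properties.

- **(a)** $\Phi$ is affine in $V$. By Lemmas 1 and 2 and (3), $\Phi(V,\bar y)$ has nonpositive mean under $K_{V,y}$.
- **(b)** $\Phi(W,\bar y)+\Phi'(W',\bar y)=1/(2m)$ for every $\bar y$. Indeed, the residuals cancel, and the $Q$ terms sum to $\sum_{l\in S}\xi_l/|S|$.
- **(c)** The coefficients of $\Phi$ are computable in polynomial time. Their Euclidean norm and their Lipschitz constant in $(W,W')$ are at most some $L=\mathrm{poly}(q,1/\gamma)$, because $\|(\mathrm{Id}-\Gamma)^{-1}\|_\infty\le1/\gamma$.

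Set $\Phi=0$ when $y=y'$ or $|y|\ne|y'|$, and let $g=\varepsilon/(16m)$. The learner proceeds as follows.

1. Discard every $h$ with $|h(x_t)|\ne|\bar y_t|$ for some $t$. Give each survivor the matrix $W_h=0$.
2. Find two survivors $h,h'$ that disagree on more than an $\varepsilon/2$ fraction of the sample. If there are none, output any survivor.
3. Let $\phi(V)$ and $\phi'(V)$ be the sample means of $\Phi(V,\bar y_t)$ and $\Phi'(V,\bar y_t)$, built from $(W_h,h(x_t))$ and $(W_{h'},h'(x_t))$. By (b), after possibly exchanging $h$ and $h'$, we have $\phi(W_h)\ge2g$.
4. Replace $W_h$ by the Euclidean projection of $W_h-gL^{-2}\nabla\phi$ onto $\mathcal W_\lambda$. Discard $h$ if it has now had more than $qL^2/g^2$ updates. Return to step 2.

Let $W^*$ be the true matrix. Apply Hoeffding's inequality with (a), taking a union bound over $h'$ and over a net of pairs $(W,W')$, and extend to all pairs by (c). With the stated sample size and probability $1-\delta/2$, we get $\phi(W^*)\le g$ whenever $h=h^*$, uniformly over $h',W_h,W_{h'}$.

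On this event, every update of $h^*$ has $\langle\nabla\phi,W_{h^*}-W^*\rangle\ge g$. It therefore decreases $\|W_{h^*}-W^*\|_F^2$ by at least $g^2/L^2$. This quantity starts at no more than $q$, so $h^*$ is never discarded.

The learner stops after at most $|\mathcal H|(1+qL^2/g^2)$ updates. Its output disagrees with $h^*$ on at most an $\varepsilon/2$ fraction of the sample. Hoeffding's inequality and a union bound over $\mathcal H$ give error at most $\varepsilon$. ∎

### B.5 Proof of Theorem 5

**Parts 1 and 2.** We minimize an empirical loss. Let $X_h$ be the loss of $h$ minus that of $h^*$ on one example. Suppose that

$$\mathbb EX_h\ge g\,\mathrm{err}(h),\qquad|X_h|\le L,\qquad\mathbb EX_h^2\le L\,\mathbb EX_h.$$

Then Bernstein's inequality and a union bound show that $O(L\log(|\mathcal H|/\delta)/(g\varepsilon))$ examples suffice.

For part 1, let the loss of a prediction $z$ be $|\bar y\setminus z|$ if $|z|=|\bar y|$, and $m+1$ otherwise. Theorem 1, applied at each instance, allows $g=(1-\theta)/(4m)$ and $L=4m^2/g$.

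For part 2, use the loss $\mathbf 1[z\ne\bar y]$. We have $K_{W,y}(y)=1/Z(G)\ge e^{-\lambda m}$. For $z\ne y$, the matchings producing $z$ have total weight at most $\lambda$, so $K_{W,y}(z)\le\lambda K_{W,y}(y)$. This allows $g=\gamma e^{-\lambda m}$ and $L=2/\gamma$.

**Part 3.** We mix the models of Lemma 4 so that the mixture is almost invariant under $\sigma$. Put

$$\beta=1-\lambda_*/\lambda,\qquad t=\beta\lambda/4,\qquad u=\lambda-2t,\qquad\eta=0.$$

For $v\in[0,2t]$, define

$$F(v)=\exp\big(-rv+\beta r\min\{v,2t-v\}\big),\qquad\omega(v)=\frac{F(v)}{-uF'(v)}\quad(v\ne t).$$

The function $F$ is decreasing, and $u\ge\lambda_*$. Hence $0<\omega(v)\le1/(\lambda_*r(1-\beta))=\lambda$. Also $u+v\le\lambda$, so each of these models lies in $\mathcal W_\lambda$.

Let $Z(v)$ be the partition function of the model with parameter $v$. Draw $v$ with density $-F'(v)Z(v)/N$, where $N$ normalizes, and let $P$ be the resulting law of $\bar y$. For a pattern $z$ of size $s$, Lemma 4 gives

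$$P(z)-P(\sigma z)=-\frac{s!\,r^{-s}}N\int_0^{2t}\big(F(v)v^s\big)'\,dv=\frac{s!\,r^{-s}}N\big(\mathbf 1[s=0]-F(2t)(2t)^s\big).$$

Since $F(2t)Z_0(2t)\le1$, summing absolute values over patterns gives $\mathrm{TV}(P,\sigma P)\le2/N$. Moreover,

$$N\ge Z_0(t)\big(F(t)-F(2t)\big)\ge e^{rt(\beta-2t)}-1\ge E_*-1,\qquad E_*:=e^{r\beta^2\lambda/8}.$$

Total variation never exceeds one, so $\mathrm{TV}(P,\sigma P)\le3/E_*$.

Let $\mathcal D$ be uniform on $\lceil E_*^2\rceil$ instances, and draw an independent $v(x)$ for each instance before sampling. In the first scenario, $h^*\equiv A\cup\{i\}$ and $W(x)$ is the model with parameter $v(x)$. The second scenario is its mirror image.

Conditional on the sampled instances being distinct, the noisy sets are independent with law $P$ or $\sigma P$. If $n<E_*/12$, the two sample laws have total variation distance at most

$$\frac{3n}{E_*}+\frac{n^2}{2E_*^2}<\frac12.$$

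No output has error below $1/2$ in both scenarios. Thus the success probability is below $3/4$ in one scenario, and hence for some fixed function $W(\cdot)$. Finally, $\beta^2\lambda=(\lambda-\lambda_*)^2/\lambda$. ∎

### B.6 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Deleting $kb$ is a bijection from the matchings containing $kb$ to those leaving $k$ and $b$ unmatched. It removes the factor $w_{kb}$ from the weight. The set $\bar y\cup\{k\}$ before deletion equals the set $\bar y\cup\{b\}$ after deletion. Sum over $b\notin y$. ∎

**Proof of Lemma 2.** Each $\Delta_k$ lies in $[-\lambda,1]$, so $|f_{W,y}|\le2m$ and $|\Psi|\le2m$.

Put $\Delta^G=\sum_k\Delta_k$. We first show that

$$\mathbb E\Delta^G(\bar y)=0,\qquad\mathbb E\Delta^G(\bar y)^2\le3m.\tag{5}$$

The mean vanishes by (2). The bijection of Lemma 1 gives, for every function $g$,

$$\mathbb E[\Delta_k(\bar y)g(\bar y)]=\sum_{b\notin y}w_{kb}\,\mathbb E\big[g(\bar y-k+b)-g(\bar y);\ k\in\bar y,\ b\notin\bar y\big].$$

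Replacing $k$ by $b$ increases $\Delta_k$ by at most $2$, and each other $\Delta_{k'}$ by at most $w_{k'b}$. Taking $g=\Delta^G$ and summing over $k$,

$$\mathbb E\Delta^G(\bar y)^2\le\sum_{k,b}\mathbb P[kb\in M]\Big(2+\sum_{k'\in y}w_{k'b}\Big)\le2m+\lambda m.$$

The last step uses that each vertex is matched at most once. This proves (5), and the same proof applies to every induced subgraph of $G$.

The function $f=f_{W,y}$ is evaluated in $\Psi$ on the following four kinds of events. Here $j,k$ are distinct rows, $o,b$ are columns other than $i$, and $s_j(z)=\sum_{b'\notin y}w_{jb'}\mathbf 1[b'\notin z]$.

| Event | Argument $z$ | Fixed vertices | $1-\sum_{\text{fixed rows }l}\Delta_l(z)$ |
|---|---|---|---|
| $i$ unmatched | $\bar y\cup\{i\}$ | $i$ | $1$ |
| $ki\in M$, $o$ unmatched | $\bar y\cup\{o\}$ | $k,i,o$ | $0$ |
| $ji\in M$ | $\bar y\cup\{j\}$ | $j,i$ | $1+s_j(z)$ |
| $ki,jb\in M$ | $\bar y\cup\{j\}$ | $k,i,j,b$ | $s_j(z)$ |

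Conditional on any such event, the rest of the matching follows the model on the graph $G'$ obtained by deleting the fixed vertices. In every case, $z$ contains all fixed columns and agrees with $\bar y$ on $G'$. So $f(z)$ equals the last table entry minus $\Delta^{G'}$, and $\Delta^{G'}$ has conditional mean zero by (5). Since $i\in z$, we also have $0\le s_j(z)\le\lambda-w_{ji}$.

Summing over the events and using (2), we obtain

$$\mathbb E[\xi_if(\bar y\cup\{i\})]=a_i,\qquad\mathbb E[(1-\xi_i)\xi_of(\bar y\cup\{o\})]=0,$$

$$\mathbb E[(1-\xi_i)\xi_jf(\bar y\cup\{j\})]\le\mathbb P[ji\in M]+(\lambda-w_{ji})a_j\le w_{ji}a_i+(\lambda-w_{ji})a_j.$$

These give the bound on $\mathbb E\Psi$.

The last table entry always lies in $[0,2]$. By (5), the conditional mean of $f(z)^2$ is therefore at most $8+6m\le14m$. The two terms defining $\Psi$ have disjoint supports, and $\sum_b\alpha_b\le1$. Cauchy–Schwarz gives

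$$\Psi^2\le\xi_if(\bar y\cup\{i\})^2+\sum_b\alpha_b(1-\xi_i)\xi_bf(\bar y\cup\{b\})^2.$$

Taking expectations completes the proof. ∎

**Proof of Lemma 3.** For a row $k$ and distinct columns $b,o$, define

$$\kappa_{ko}(G)=\frac{p_k(G-o)}{p_k(G)}-1,\qquad\chi_{bo}(G)=1-\frac{p_b(G-o)}{p_b(G)},\qquad\chi_{bb}=1.$$

Subtracting the recursions (1) for $G$ and $G-o$ gives

$$\kappa_{ko}(G)=p_k(G-o)\sum_bw_{kb}\,p_b(G-k)\,\chi_{bo}(G-k),\tag{6}$$

$$\chi_{bo}(G)=p_b(G-o)\sum_kw_{kb}\,p_k(G-b)\,\kappa_{ko}(G-b)\qquad(b\ne o).\tag{7}$$

Induction on the number of vertices shows that all these quantities are nonnegative. In particular, $p_b(G-o)\le p_b(G)$ and $p_k(G-o)\ge p_k(G)$. We claim, by the same induction, that

$$\sum_o\kappa_{ko}(G)\le\lambda,\qquad\sum_{o\ne b}\chi_{bo}(G)\le\lambda\big(1-p_b(G)\big).$$

For $p\in[0,1]$ and $\lambda\le1$, we have $p(1+\lambda(1-p))\le1$. Hence (6) and the inductive hypothesis bound the first sum by $\sum_bw_{kb}\le\lambda$. By (7) and (1), the second sum is at most

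$$\lambda\,p_b(G)\sum_kw_{kb}\,p_k(G-b)=\lambda\big(1-p_b(G)\big).$$

If $i\notin y$, then $D_{io}=\chi_{io}(G)/(1-p_i(G))$, which gives the upper bound in the lemma. If $i\in y$, then $D_{io}=\kappa_{io}(G)/a_i$. Keeping only the term $b=o$ in (6) gives

$$\kappa_{io}(G)\ge p_i(G)\,w_{io}\,p_o(G-i)=\mathbb P[io\in M].\qquad∎$$

**Proof of Lemma 4.** The pattern $z$ arises from the $s!$ perfect matchings between $A'$ and $B'$. The set $\sigma z$ arises from the perfect matchings between $A'\cup\{i\}$ and $B'\cup\{j\}$. Those containing $ij$ have total weight $\eta\,s!(v/r)^s$. For $s\ge1$, the others have total weight $s^2u(\omega/r)(s-1)!(v/r)^{s-1}$.

The sum $Z_0(v)$ is the partition function of the graph on $A\cup B$. In each of its subgraphs, every column is unmatched with probability at least $1/(1+v)$. By (1), adding a row multiplies the partition function by a factor between $1+v/(1+v)$ and $1+v$. The bounds follow from $t/(1+t)\le\log(1+t)\le t$. ∎

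## C Related Literature

### C.1 Label Dependence and Noisy Labels

The size-preserving setting, and the question of what dependence contributes in it, come from CCMLN. Its analysis extends the single-label correction bound of Zheng et al. (2020).

For clean labels, Dembczyński et al. (2012) showed that per-label posteriors suffice to minimize Hamming loss, while subset loss can require the joint law. In our setting, the clean Bayes classifier is $h^*$ for both losses. The need for dependence comes entirely from the noise.

In binary classification, bounded instance-dependent noise still permits fast rates with polynomial dependence on the noise margin (Massart & Nédélec, 2006). Theorem 5 shows that for label sets it can cost a factor exponential in their size.

### C.2 Techniques

Recursion (1) is due to Heilmann & Lieb (1972), and Bayati et al. (2007) used it to prove correlation decay. Alimohammadi et al. (2021) bounded the total influence of a vertex in monomer distributions. Lemma 3 is related, but it divides each influence by a possibly small absence probability and gives the explicit constant $\lambda$.

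Lemma 1 is a Stein-type identity in the spirit of Chen (1975). The likelihood argument in Theorem 4 is standard (Wong & Shen, 1995), as are Assouad's method and testing between mixtures (Tsybakov, 2009). The bound on the number of updates follows the perceptron argument (Novikoff, 1962).

The new ingredients are the witness of Lemma 2, its combination with the frequency ordering, the certificate in Theorem 4(3), and the mixture in Theorem 5(3).
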